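\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\BN}{\mathcal{B}_{\mathcal{N}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gl}{\mathrm{gl}}
\newcommand{\vol}{\mathrm{vol}}

\begin{document}

\begin{frontmatter}

\title{The Curse of Dimensionality for Classical Hypothesis Spaces in Deep Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The hypothesis space of ReLU networks with one hidden layer has a norm given by a linear transform, and its Rademacher complexity on $m$ samples is of order $m^{-1/2}$ in every input dimension $s$. We prove that these two features become incompatible when a second hidden layer is added. Suppose that a Banach space of functions contains, as a bounded set, the ReLU networks with two hidden layers and parameter norm at most one. If the space has the Gordon--Lewis property, then its unit ball has Rademacher complexity at least $cm^{-2/s}$ and metric entropy at least $c\varepsilon^{-s/2}$. This covers all spaces with an unconditional basis, all Banach lattices, and all spaces normed by the total variation of a linear transform. For $s\geq5$ both rates are sharp at every depth. We also determine exactly for which ReLU architectures the hypothesis space of Wang, Xu and Yan has the Gordon--Lewis property, and we show that a single sigmoid architecture with a polynomially decaying weight already forces the curse of dimensionality.
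\end{abstract}

\end{frontmatter}

\section{Introduction}

One would like a hypothesis space to be both small and explicit. It is small if the rate at which its unit ball can be learned does not deteriorate with the input dimension. It is explicit if the norm of a function can be read off from a linear transform of that function, such as its derivatives or its wavelet coefficients. Shallow ReLU networks have a hypothesis space with both properties. Its Rademacher complexity on $m$ samples is of order $m^{-1/2}$ \cite{Bach}, and on $\R^s$ its norm is, up to an affine part, the total variation of a filtered Radon transform \cite{Bartolucci,Ongie,ParhiNowak1}. Wang, Xu and Yan \cite{WXY} asked which spaces should play this role for deep neural networks (DNNs). They constructed a reproducing kernel Banach space $\BN$ from the networks of a given depth and given layer widths. This space is small, but its norm is an infimum over all representations of a function. Is there a hypothesis space for deep learning, possibly much larger than $\BN$, that is both small and explicit? We give a negative answer and determine the exact price of being explicit.

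Such an answer requires a notion that includes the known explicit spaces and does not depend on the choice of a transform. We use the Gordon--Lewis property \cite{GL}. It holds for Hilbert spaces, spaces with an unconditional basis, Banach lattices, and closed subspaces of $L^1$ spaces. It therefore holds for reproducing kernel Hilbert spaces, for Besov spaces, for the spectral Barron spaces on $\R^s$, and for every Banach space with a norm of the form $\|Tf\|_{\mathrm{TV}}$. Here $T$ may be any linear map into measures on any set.

The main result, Theorem \ref{thm:main}, concerns a space with this property in which the ReLU networks with a fixed number of hidden layers, at least two, and with parameter norm at most one form a bounded set. We prove that its unit ball has Rademacher complexity at least $cm^{-2/s}$ and metric entropy at least $c\varepsilon^{-s/2}$. In high dimensions these are the rates of the entire unit ball of $C^2$. The spaces $\BN$, in contrast, have Rademacher complexity $O(m^{-1/2})$ uniformly in the widths. Theorem \ref{thm:sharp} exhibits one Banach lattice that contains the networks of every depth and attains both rates when $s\geq5$. Thus, as far as these rates are concerned, an explicit norm can exploit two orders of smoothness of a deep ReLU network and nothing more. Theorem \ref{thm:grid} gives a version with constants polynomial in $s$, for networks of width $12s^2$.

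We then turn to a single architecture. For the ReLU we prove that $\BN$ has the Gordon--Lewis property if and only if there is one hidden layer, the input is scalar, or the first hidden layer has one neuron. In all other cases, no Radon-type formula describes its norm, even up to constants. For the sigmoid with a polynomially decaying weight, we prove that one architecture with $2s$ neurons in the first hidden layer forces the curse of dimensionality on every space with the Gordon--Lewis property that contains $\BN$.

Several other function spaces for DNNs have been proposed. E and Wojtowytsch \cite{EW1} introduced Banach spaces based on the path norm, and Nakhleh and Nowak \cite{NN} extended them to general activations. The latter authors list structural differences between shallow and deep spaces among the open questions of the subject. Parhi and Nowak \cite{ParhiNowak2} composed shallow spaces, and Ongie and Parhi \cite{OP} showed that weight decay leads to quasi-Banach spaces. All of these norms are defined through representations. Sonoda et al.\ \cite{Sonoda} proposed a ridgelet transform for deep networks in $L^2$, under a boundedness assumption. The closest negative results that we know are of two kinds. First, certain deep networks do not belong to the shallow space \cite{Ongie,OP}, which excludes one particular transform. Second, linear and kernel methods suffer from the curse of dimensionality on shallow networks \cite{Barron,EW2}, which excludes Hilbert spaces. Our theorem extends the second conclusion from Hilbert spaces to all spaces with the Gordon--Lewis property. This extension is false for one hidden layer, so it is also a separation by depth.

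The proofs use tools from several sources. The trace inequality in Section \ref{sec:GL} goes back to Gordon and Lewis \cite{GL}, and its connection with volumes of zonoids appears in \cite{GMP}. The central construction is a family of networks of small norm that place signs with the fourth moments of independent signs on a fine grid. It adapts tabulation hashing with derived characters \cite{TZ}. The argument for a fixed ReLU architecture is modeled on Pe{\l}czy\'nski's use of Paley's inequality for the disc algebra \cite{Pelczynski}, and it employs polynomials of Fournier \cite{Fournier}.

The paper has six sections and two appendices. Section \ref{sec:setting} recalls the space $\BN$ and treats shallow networks. Section \ref{sec:GL} derives the consequences of the Gordon--Lewis property that we need. In Section \ref{sec:curse} we prove the main theorem and its sharpness. Section \ref{sec:fixed} deals with fixed architectures, and Section \ref{sec:conclusion} discusses the scope of the results. Appendix A contains a chaining inequality, and Appendix B contains two facts on trigonometric polynomials.

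\section{Hypothesis Spaces and Their Complexity}\label{sec:setting}

In this section we fix notation and record the properties of $\BN$ against which the lower bounds are to be compared.

Let $\N_n:=\{1,\dots,n\}$ and $\Omega:=[0,1]^s$. We fix a depth $D\geq2$ and widths $\mathbb{W}:=\{m_j:j\in\N_{D-1}\}$, and set $m_0:=s$ and $m_D:=1$. Let $\Theta$ be the Euclidean space of parameters $\theta:=\{\mathbf{W}_j,\mathbf{b}_j\}_{j=1}^D$, where $\mathbf{W}_j\in\R^{m_j\times m_{j-1}}$ and $\mathbf{b}_j\in\R^{m_j}$. The network $\mathcal{N}(\cdot,\theta):=\mathcal{N}^D$ has $D-1$ hidden layers and is given by
$$
\mathcal{N}^1(x):=\mathbf{W}_1x+\mathbf{b}_1,\qquad \mathcal{N}^{j+1}(x):=\mathbf{W}_{j+1}\sigma(\mathcal{N}^j(x))+\mathbf{b}_{j+1}.
$$
Until the last part of Section \ref{sec:fixed}, we take $\sigma(z):=\max\{0,z\}$ and the weight $\rho(\theta):=\exp(-\|\theta\|_2^2)$ suggested in \cite{WXY}. With the kernel $\mathcal{K}(x,\theta):=\mathcal{N}(x,\theta)\rho(\theta)$, the space $\BN$ consists of the functions
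$$
f_\mu(x):=\int_\Theta\mathcal{K}(x,\theta)\,d\mu(\theta),\quad x\in\R^s,
$$
where $\mu$ ranges over the space $\mathcal{M}(\Theta)$ of finite signed Radon measures. Its norm is $\|f\|_{\BN}:=\inf\{\|\mu\|_{\mathrm{TV}}:f_\mu=f\}$.

By the Hahn--Banach and Riesz theorems, as in \cite[Section 4]{WXY}, a function $f$ lies in the unit ball of $\BN$ if and only if
$$
\Big|\sum_j\alpha_jf(x^{(j)})\Big|\leq\sup_{\theta\in\Theta}\Big|\sum_j\alpha_j\mathcal{K}(x^{(j)},\theta)\Big|
$$
for all finite families $\alpha_j\in\R$, $x^{(j)}\in\R^s$. Hence the unit ball is the pointwise closure of the absolutely convex hull of the functions $\mathcal{K}(\cdot,\theta)$. It also follows that, for integrals taken pointwise,
\begin{equation}\label{eq:minkowski}
\Big\|\int f_\omega\,d\nu(\omega)\Big\|_{\BN}\leq\int r(\omega)\,d|\nu|(\omega)\quad\mbox{whenever }\|f_\omega\|_{\BN}\leq r(\omega).
\end{equation}

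By a \emph{function space over $\Omega$} we mean a Banach space $X$ of real functions on a set $E$, with $\Omega\subseteq E\subseteq\R^s$, such that restriction to $\Omega$ maps $X$ boundedly into $C(\Omega)$. A function on $\R^s$ is said to belong to $X$ if its restriction to $E$ does. We write $U_X$ for the closed unit ball of $X$. For a set $U$ of functions and points $\mathcal{X}:=(x^{(j)}:j\in\N_m)$ in $\Omega$, let
$$
\mathcal{R}(U;\mathcal{X}):=\frac1m\,\E\sup_{f\in U}\Big|\sum_{j\in\N_m}\epsilon_jf(x^{(j)})\Big|,
$$
where the $\epsilon_j$ are independent uniform signs. The Rademacher complexity $\mathcal{R}_m(U)$ is the mean of this quantity for independent uniform points of $\Omega$. The metric entropy $H(U,\varepsilon)$ is the logarithm of the least number of balls of radius $\varepsilon$ in $L^1(\Omega)$ that cover $U$.

We denote by $\mathcal{A}_D$ the set of all networks of depth $D$, of arbitrary widths, with $\|\theta\|_2\leq1$. For an affine function $\ell(x)=w\cdot x+b$ we put $|\ell|:=\|(w,b)\|_2$. The letters $c$ and $C$ denote positive constants whose values may change. A subscript $D$ indicates dependence on $D$ alone. Item (iii) below is a standard estimate \cite{NTS}.

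\begin{proposition}\label{prop:basic}
The following statements hold for all widths.

(i) Each $\mathcal{K}(\cdot,\theta)$ equals $t\mathcal{N}(\cdot,\theta')$ for some $\theta'\in\Theta$ with $\|\theta'\|_2\leq1$ and some $0<t\leq C_D$.

(ii) Let $D\geq3$, let $\ell_i$, $i\in\N_n$, be affine with $n\leq m_1$, and let $V>0$ satisfy $|b|\leq V$ and $\sum_i|a_i||\ell_i|\leq V$. Then $\sigma(b+\sum_ia_i\sigma(\ell_i))=t\mathcal{K}(\cdot,\theta)$ for some $\theta\in\Theta$ and $0<t\leq e^{D+1}V$.

(iii) For any $m$ points $\mathcal{X}$ of $\Omega$, both $\mathcal{R}(\mathcal{A}_D;\mathcal{X})$ and $\mathcal{R}(U_{\BN};\mathcal{X})$ are at most $C_D\sqrt{s/m}$.
\end{proposition}
\begin{proof}
For (i), let $R:=\max\{1,\|\theta\|_2\}$ and replace $(\mathbf{W}_j,\mathbf{b}_j)$ by $(\mathbf{W}_j/R,\mathbf{b}_j/R^j)$. This divides the network by $R^D$, and $R^D\rho(\theta)\leq C_D$.

For (ii), discard the zero terms and put $t_i:=(|a_i||\ell_i|/V)^{1/2}$. Use the affine functions $t_i\ell_i/|\ell_i|$ in the first layer, one neuron with weights $\mathrm{sign}(a_i)t_i$ and bias $b/V$ in the second, and a single weight $1$ in each later layer. The resulting network is the given function divided by $V$, and $\|\theta\|_2^2\leq D+1$.

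For (iii), let $\mathcal{F}_j$ be the set of scalar networks of depth $j$ in which every matrix $[\mathbf{W}_i,\mathbf{b}_i]$ has Frobenius norm at most one. Then $\mathcal{R}(\mathcal{F}_1;\mathcal{X})\leq\sqrt{(s+1)/m}$. By normalizing the rows of the last hidden layer and using the Cauchy--Schwarz inequality, we write each element of $\mathcal{F}_j$ as $b+\sum_ka_k\sigma(f_k)$ with $|b|\leq1$, $\sum_k|a_k|\leq1$ and $f_k\in\mathcal{F}_{j-1}$. The contraction principle gives $\mathcal{R}(\mathcal{F}_j;\mathcal{X})\leq2\mathcal{R}(\mathcal{F}_{j-1};\mathcal{X})+m^{-1/2}$. Since $\mathcal{A}_D\subset\mathcal{F}_D$, the first bound follows. The second follows from the first and (i).
\end{proof}

For shallow networks the infimum in the norm can be removed. The next proposition is essentially known \cite{Bartolucci,Ongie,ParhiNowak1}; see also \cite{NN} for scalar inputs.

\begin{proposition}\label{prop:shallow}
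If $D=2$ or $\min\{s,m_1\}=1$, then $\BN$ is isomorphic to an $L^1$ space.
\end{proposition}
\begin{proof}
Let $Y$ be the $\ell_1$ sum of $\ell_1^s$ and the space of even signed measures on the unit sphere of $\R^{s+1}$. This is an $L^1$ space. Define
$$
S(v,\nu)(x):=v\cdot x+\int|w\cdot x+b|\,d\nu(w,b).
$$
Since $\|\sigma(\ell)\|_{\BN}\leq e^D|\ell|$, inequality \eqref{eq:minkowski} shows that $S:Y\to\BN$ is bounded. If $S(v,\nu)=0$, then $\int|w\cdot x+bx_0|\,d\nu=-v\cdot x$ for all $x$ and all $x_0\geq0$. The left side is even in $(x,x_0)$, so taking $x_0=0$ gives $v=0$. The cosine transform is injective on even measures \cite[Section 3.5]{Schneider}, and hence $\nu=0$.

We claim that every network with $\|\theta\|_2\leq1$ has the form $\ell_0+\sum_i\pm\sigma(\ell_i)$ with $|\ell_0|+\sum_i|\ell_i|\leq C$. This is clear for $D=2$. If $\min\{s,m_1\}=1$, the network is a continuous piecewise affine function of one linear form. It has a bounded number of pieces, each with bounded coefficients, and we may take for $\pm\ell_i$ the differences of consecutive pieces. By Proposition \ref{prop:basic}(i), all $\mathcal{K}(\cdot,\theta)$ thus lie in $S(CU_Y)$. This set is absolutely convex and, by weak* compactness of $U_Y$, pointwise closed. It therefore contains $U_{\BN}$, and $S$ is an isomorphism.
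\end{proof}

\section{The Gordon--Lewis Property}\label{sec:GL}

In this section we show how the Gordon--Lewis property forces a unit ball to be large.

For an operator $u$ on a real Banach space $X$, the $1$-summing norm $\pi_1(u)$ is the least constant such that
$$
\sum_i\|uf_i\|\leq\pi_1(u)\max_{\pm}\Big\|\sum_i\pm f_i\Big\|_X
$$
for all finite families $f_i\in X$. If $\Lambda$ is a random element of $X^*$, the definition immediately gives
\begin{equation}\label{eq:domination}
\|uf\|\leq\E|\Lambda(f)|\ \mbox{ for all }f\in X\quad\Longrightarrow\quad\pi_1(u)\leq\E\|\Lambda\|_{X^*}.
\end{equation}
We will combine this with the following consequence of H\"older's inequality for a random variable $Z$:
\begin{equation}\label{eq:holder}
\E|Z|^4\leq B(\E|Z|^2)^2\quad\Longrightarrow\quad(\E|Z|^2)^{1/2}\leq\sqrt B\,\E|Z|.
\end{equation}

\begin{definition}
The Gordon--Lewis constant $\gl(X)$ is the infimum of all $\kappa$ such that every $1$-summing operator $u:X\to\ell_2$ can be written as $u=\beta\alpha$, with $\alpha:X\to L^1(\nu)$ and $\beta:L^1(\nu)\to\ell_2$ for some measure $\nu$, and with $\|\alpha\|\|\beta\|\leq\kappa\pi_1(u)$. The space $X$ has the Gordon--Lewis property if $\gl(X)<\infty$.
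\end{definition}

We use three known facts \cite{GL}, \cite[Chapter 17]{DJT}.
\begin{enumerate}
\item[(G1)] The property is invariant under isomorphisms, and $\gl(X^*)=\gl(X)$.
\item[(G2)] Every Banach lattice satisfies $\gl(X)\leq1$. In particular, Hilbert spaces and spaces with an unconditional basis have the property.
\item[(G3)] Every closed subspace of an $L^1$ space satisfies $\gl(X)\leq1$.
\end{enumerate}
Fact (G3) holds because a $1$-summing operator is $2$-summing and therefore extends to any larger space. Since the finite signed measures on a measurable space form an $L^1$ space, (G3) applies to every norm of the form $\|Tf\|_{\mathrm{TV}}$.

\begin{lemma}\label{lem:GL}
Suppose that $\gl(X)<\infty$, and let $g_j\in X$ and $\lambda_j\in X^*$ for $j\in\N_n$. Define $u:X\to\ell_2^n$ and $v:X^*\to\ell_2^n$ by $uf:=(\lambda_j(f))_j$ and $v\lambda:=(\lambda(g_j))_j$.

(i) We have
$$
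\sum_j\lambda_j(g_j)\leq\gl(X)\pi_1(v)\pi_1(u)\leq\sqrt3\,\gl(X)\pi_1(v)\,\E\Big\|\sum_j\epsilon_j\lambda_j\Big\|_{X^*}.
$$

(ii) If $\lambda_i(g_j)=\delta_{ij}$, then $\vol(u(U_X))^{1/n}\geq2/(\gl(X)\pi_1(v))$.
\end{lemma}
\begin{proof}
It suffices to prove both statements with any $\kappa>\gl(X)$ in place of $\gl(X)$. On a $\sigma$-finite set, an operator $\beta:L^1(\nu)\to\ell_2^n$ is integration against a function $b$ with values in $\R^n$ and $\|b(\omega)\|_2\leq\|\beta\|$. Only finitely many elements of $L^1(\nu)$ occur below, so this representation is available.

We first prove (i). Write $u=\beta\alpha$ with $\|\alpha\|\leq1$ and $\|\beta\|\leq\kappa\pi_1(u)$, and put $a:=(\alpha g_j)_j$. Then
$$
\sum_j\lambda_j(g_j)=\int a\cdot b\,d\nu\leq\kappa\pi_1(u)\int\|a\|_2\,d\nu.
$$
For disjoint measurable sets $E_i$ we have $\int_{E_i}a\,d\nu=v(\alpha^*1_{E_i})$ and $\|\sum_i\pm\alpha^*1_{E_i}\|\leq1$. Hence $\sum_i\|\int_{E_i}a\,d\nu\|_2\leq\pi_1(v)$, and the supremum over such families gives $\int\|a\|_2\,d\nu\leq\pi_1(v)$. This proves the first inequality. The second follows from \eqref{eq:domination} with $\Lambda:=\sqrt3\sum_j\epsilon_j\lambda_j$, because \eqref{eq:holder} applies to Rademacher sums with $B=3$.

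For (ii), we use (G1) to write $v=\beta\alpha$ with $\|\alpha\|\leq1$ and $\|\beta\|\leq\kappa\pi_1(v)$. Now put $a:=(\alpha\lambda_i)_i$, so that $\int a_ib_j\,d\nu=\delta_{ij}$. The zonoid $Z:=\{\int ha\,d\nu:|h|\leq1\}$ has support function
$$
\int|y\cdot a|\,d\nu\leq\Big\|\sum_iy_i\lambda_i\Big\|_{X^*}=\sup_{f\in U_X}y\cdot uf.
$$
It is therefore contained in the closure of the convex set $u(U_X)$. Its volume is \cite[Section 5.3]{Schneider}
$$
\vol(Z)=\frac{2^n}{n!}\int|\det[a_i(\omega_k)]|\,d\nu(\omega_1)\cdots d\nu(\omega_n).
$$
The integral form of the Cauchy--Binet formula and Hadamard's inequality yield
$$
1=\frac1{n!}\int\det[a_i(\omega_k)]\det[b_j(\omega_k)]\,d\nu(\omega_1)\cdots d\nu(\omega_n)\leq\Big(\frac{\kappa\pi_1(v)}2\Big)^n\vol(Z),
$$
which proves (ii).
\end{proof}

\section{The Curse of Dimensionality}\label{sec:curse}

In this section we construct networks to which Lemma \ref{lem:GL} applies, deduce the main theorem, and show that it is sharp. By \eqref{eq:domination} and \eqref{eq:holder}, a bound on $\pi_1(v)$ involves only four moments. A space with the Gordon--Lewis property thus cannot separate independent signs from signs that have the same second and fourth moments. Two hidden layers can generate signs of the latter kind at low cost.

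For an integer $M\geq2$, let $\mathcal{X}_M$ be the grid of the $M^s$ points $x^{(k)}:=(k-\frac12\mathbf{1})/M$, $k\in\N_M^s$.

\begin{lemma}\label{lem:hash}
Let $s\geq2$. There is a continuous function $\psi$ on $\R^s$, with $\psi(0)=1$ and $\psi(y)=0$ for $\|y\|_1\geq1/4$, that has the following property. Let $D\geq3$, $M\geq2$, $m_1\geq6s^2M$, and $g_k:=\psi(M(\cdot-x^{(k)}))$. Then there are random signs $\xi_k$, $k\in\N_M^s$, such that

(i) every product of two or of four signs $\xi_k$ with distinct indices has mean zero;

(ii) every realization of $F:=\sum_k\xi_kg_k$ equals, on all of $\R^s$, a finite sum $\sum_it_i\mathcal{K}(\cdot,\theta_i)$ with $\sum_i|t_i|\leq144e^{D+1}s^5M^2$.
\end{lemma}
\begin{proof}
We use the variable $y:=Mx+\frac12\mathbf{1}$, in which $x^{(k)}$ becomes $k$. Let $\mathbb{L}$ be the set of the linear forms $y_i$ and $y_i+y_j$, $i<j$. It has $L:=s(s+1)/2$ elements. Let $\beta_{\ell,n}$, $\ell\in\mathbb{L}$, $n\in\N_{2M}$, be independent uniform bits, and set
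$$
\xi_k:=\prod_{\ell\in\mathbb{L}}(-1)^{\beta_{\ell,\ell(k)}}.
$$

To prove (i), it suffices to find a form in $\mathbb{L}$ that takes some value at exactly one of the given indices. For two indices, a coordinate does so. Suppose that no coordinate does so for four distinct indices. Then each coordinate is either constant on them or splits them into two pairs. Since the indices are distinct, two coordinates $i$ and $j$ produce different pairings. The four values of $(y_i,y_j)$ are then the vertices of a rectangle, and $y_i+y_j$ attains its maximum at exactly one of them.

We next prove (ii). Define
\begin{align*}
q_{\beta,\ell}(z)&:=\beta_{\ell,1}+2\sum_{n=1}^{2M-1}(\beta_{\ell,n+1}-\beta_{\ell,n})\big(\sigma(z-n-\tfrac14)-\sigma(z-n-\tfrac34)\big),\\
d(z)&:=\sigma(1-z)+\sigma(z-1)+2\sum_{n=1}^{M-1}\big(\sigma(z-n-1)-\sigma(z-n-\tfrac12)\big).
\end{align*}
The function $q_{\beta,\ell}$ takes values in $[0,1]$ and equals $\beta_{\ell,n}$ on $[n-\frac14,n+\frac14]$. The number $d(z)$ is the distance from $z$ to $\N_M$. With $p:=\lfloor L/2\rfloor$, let
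$$
h_\beta(y):=\sigma\Big(p-4p\sum_{i\in\N_s}d(y_i)-\sum_{\ell\in\mathbb{L}}q_{\beta,\ell}(\ell(y))\Big).
$$
This function vanishes unless $\|y-k\|_1<1/4$ for some $k\in\N_M^s$. In that case it equals
$$
\sigma\Big(p-4p\|y-k\|_1-\sum_{\ell}\beta_{\ell,\ell(k)}\Big).
$$
For $\delta\in\{0,1\}^{\mathbb{L}}$, let $\beta\oplus\delta$ be the array with entries $\beta_{\ell,n}+\delta_\ell$ modulo $2$. Near the point $k$ we substitute $\delta'_\ell:=\beta_{\ell,\ell(k)}+\delta_\ell$ modulo $2$, for which $(-1)^{\|\delta\|_1}=\xi_k(-1)^{\|\delta'\|_1}$. This gives
\begin{equation}\label{eq:average}
2^{-L}\sum_\delta(-1)^{\|\delta\|_1}h_{\beta\oplus\delta}(y)=\sum_k\xi_k\varphi(y-k),\quad y\in\R^s,
\end{equation}
where
$$
\varphi(y):=2^{-L}\sum_{r=0}^L(-1)^r\binom Lr\sigma(p-4p\|y\|_1-r).
$$
The number $2^L\varphi(0)$ is the coefficient of $z^p$ in $(1-z)^L\cdot z/(1-z)^2$. Since $p-1=\lfloor(L-2)/2\rfloor$, we obtain
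$$
|\varphi(0)|=2^{-L}\binom{L-2}{p-1}\geq\frac1{4L}.
$$
We set $\psi:=\varphi/\varphi(0)$.

It remains to bound the cost of $h_\beta$. As a function of $x$, it has the form $\sigma(b+\sum_ia_i\sigma(\ell_i))$ with at most $2Ms+4ML\leq6s^2M$ terms. Here $|b|\leq L$, $|\ell_i|\leq3M$, and
$$
\sum_i|a_i|\leq16psM+8LM\leq12LsM.
$$
Proposition \ref{prop:basic}(ii) thus applies with $V:=36LsM^2$. By \eqref{eq:average}, the coefficients of $F$ have absolute sum at most $4Le^{D+1}V\leq144e^{D+1}s^5M^2$.
\end{proof}

Item (i) of the lemma implies that, for all real numbers $t_k$,
\begin{equation}\label{eq:moments}
\E\Big(\sum_kt_k\xi_k\Big)^2=\sum_kt_k^2,\qquad\E\Big(\sum_kt_k\xi_k\Big)^4\leq3\Big(\sum_kt_k^2\Big)^2.
\end{equation}
Our first lower bound has explicit dependence on the dimension.

\begin{theorem}\label{thm:grid}
Suppose that $s,M\geq2$, $D\geq3$ and $m_1\geq6s^2M$. Let $X$ be a function space over $\Omega$ with the Gordon--Lewis property such that $\mathcal{K}(\cdot,\theta)\in U_X$ for all $\theta\in\Theta$. Then
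$$
\mathcal{R}(U_X;\mathcal{X}_M)\geq\frac{1}{432e^{D+1}\,\gl(X)\,s^5M^2}.
$$
\end{theorem}
\begin{proof}
Let $g_k$ and $F$ be as in Lemma \ref{lem:hash}. Each $g_k=\E(\xi_kF)$ belongs to $X$. Put $v\lambda:=(\lambda(g_k))_k$. By \eqref{eq:moments} and \eqref{eq:holder}, we have $\|v\lambda\|_2\leq\sqrt3\,\E|\lambda(F)|$ for all $\lambda\in X^*$. Hence \eqref{eq:domination} gives
\begin{equation}\label{eq:pi1}
\pi_1(v)\leq144\sqrt3\,e^{D+1}s^5M^2.
\end{equation}
We now apply Lemma \ref{lem:GL}(i) with $\lambda_k(f):=f(x^{(k)})$, for which $\lambda_k(g_k)=1$.
\end{proof}

Take $M=2$ and a first hidden layer of width $12s^2$. On the $2^s$ points of $\mathcal{X}_2$, the unit ball of $\BN$ has complexity at most $C_D\sqrt s\,2^{-s/2}$. If $X$ is a Banach lattice or is normed by $\|Tf\|_{\mathrm{TV}}$, and $U_X$ contains the functions $\mathcal{K}(\cdot,\theta)$, then $U_X$ has complexity at least $c_Ds^{-5}$ on the same points.

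We are now in a position to prove the main theorem.

\begin{theorem}\label{thm:main}
Suppose that $s\geq2$ and $D\geq3$. Let $X$ be a function space over $\Omega$ with the Gordon--Lewis property in which $\mathcal{A}_D$ is a bounded set. Then there is $c>0$ such that
$$
\mathcal{R}_m(U_X)\geq c\,m^{-2/s}\quad\mbox{and}\quad H(U_X,\varepsilon)\geq c\,\varepsilon^{-s/2}
$$
for all $m\in\N$ and $0<\varepsilon\leq c$. The constant $c$ depends only on $s$, $D$, $\gl(X)$ and the bound for $\mathcal{A}_D$ in $X$.
\end{theorem}
\begin{proof}
By Proposition \ref{prop:basic}(i), the functions $\mathcal{K}(\cdot,\theta)$ are bounded in $X$ uniformly in the widths. As in \eqref{eq:pi1}, we therefore have $\pi_1(v)\leq CM^2$ for every $M\geq2$. The same bound holds when $v$ is formed from a subfamily of the $g_k$.

We first estimate the Rademacher complexity. Choose $M\geq2$ with $m\leq M^s\leq2^sm$, and let $\mathcal{X}$ be a random sample of size $m$. The sets $\{g_k\geq1/2\}$ are disjoint subsets of $\Omega$ of volume $cM^{-s}$. Let $I$ be the set of indices $k$ for which this set contains a sample point. Then $\E|I|\geq cm$. For each $k\in I$, let $\lambda_k$ be evaluation at one such point. Lemma \ref{lem:GL}(i) gives
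$$
\frac{|I|}2\leq CM^2\,\E_\epsilon\Big\|\sum_{k\in I}\epsilon_k\lambda_k\Big\|_{X^*}\leq CM^2m\,\mathcal{R}(U_X;\mathcal{X}),
$$
where the last step is Jensen's inequality in the signs of the remaining points. Taking expectations proves the first bound.

For the entropy, let $n:=M^s$ and $\lambda_k(f):=\int_\Omega fg_k\big/\int_\Omega g_k^2$. The $g_k$ have disjoint supports in $\Omega$. Hence $\lambda_k(g_l)=\delta_{kl}$, and $\|uf\|_1\leq Cn\|f\|_{L^1(\Omega)}$ for $uf:=(\lambda_k(f))_k$. Consequently, $u(U_X)$ is covered by $\exp H(U_X,\varepsilon)$ balls of radius $Cn\varepsilon$ in $\ell_1^n$. Each has volume $(2Cn\varepsilon)^n/n!\leq(2eC\varepsilon)^n$. Comparison with Lemma \ref{lem:GL}(ii) yields
$$
H(U_X,\varepsilon)\geq M^s\log\frac{c_0}{M^2\varepsilon}
$$
for some $c_0>0$ independent of $M$ and $\varepsilon$. It remains to take $M:=\lfloor(c_0/(e\varepsilon))^{1/2}\rfloor$.
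\end{proof}

The theorem fails for $D=2$ and $s\geq5$. Indeed, the shallow space $\BN$ contains $\mathcal{A}_2$ as a bounded set, has the Gordon--Lewis property by Proposition \ref{prop:shallow}, and has Rademacher complexity $O(m^{-1/2})$. We also note that the proof of the entropy bound only needs restriction to be bounded from $X$ into $L^1(\Omega)$. It therefore covers spaces such as that of functions of bounded Hessian variation.

A local packing argument, as in \cite{YB}, turns the entropy bound into a statement about all learning methods.

\begin{corollary}\label{cor:minimax}
Let $X$ be as in Theorem \ref{thm:main}. Suppose that $f\in U_X$ is observed at $m$ independent uniform points of $\Omega$ with independent standard Gaussian noise. There is $c>0$ such that, for infinitely many $m$, every estimator $\hat f$ satisfies
$$
\sup_{f\in U_X}\E\|\hat f-f\|_{L^2(\Omega)}\geq c\,m^{-2/(s+4)}.
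$$
\end{corollary}
\begin{proof}
All distances are taken in $L^2(\Omega)$. Let $P(\varepsilon)$ be the supremum of the cardinalities of the $\varepsilon$-separated subsets of $U_X$ with diameter at most $4\varepsilon$. Scaling shows that $P(\varepsilon/2)\geq P(\varepsilon)$. The part of $U_X$ in a ball of radius $2\varepsilon$ is covered by $P(\varepsilon)$ balls of radius $\varepsilon$. Since $U_X$ is bounded, there is an integer $n_0$ with $H(U_X,2^{-n})\leq\sum_{i=n_0}^n\log P(2^{-i})$ for all $n\geq n_0$. Theorem \ref{thm:main} now implies that $\log P(\varepsilon)\geq c_1\varepsilon^{-s/2}$ for some $c_1>0$ and infinitely many $\varepsilon=2^{-n}$. For two functions at distance at most $4\varepsilon$, the Kullback--Leibler divergence between the laws of the data is at most $8m\varepsilon^2$. Fano's inequality with $m:=\lfloor c_1\varepsilon^{-2-s/2}/32\rfloor$ gives a risk of at least $\varepsilon/4$ when $\varepsilon$ is small.
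\end{proof}

The same networks limit the performance of thresholding in any orthonormal basis or tight frame.

\begin{proposition}\label{prop:frames}
Let $s\geq2$, $D\geq3$, $n\in\N$, and let $(e_i)$ be a Parseval frame of the real space $L^2(\Omega)$. There is a function $f$ in the convex hull of $\mathcal{A}_D$ such that $\sum_{i\notin I}\langle f,e_i\rangle^2\geq cn^{-4/s}$ for every set $I$ of $n$ indices. Here $c>0$ depends only on $s$ and $D$.
\end{proposition}
\begin{proof}
Let $M$ be the least integer with $K:=M^s\geq12n$. Put $G:=F/\|g_k\|_{L^2}$, so that $\|G\|_{L^2}^2=K$, and let $P$ be the orthogonal projection onto the span of the $g_k$. By \eqref{eq:moments} and $\|e_i\|\leq1$,
$$
\E\sum_i\langle G,e_i\rangle^4\leq3\sum_i\|Pe_i\|^4\leq3\sum_i\|Pe_i\|^2=3K.
$$
For some realization of $G$, any $n$ coefficients thus carry energy at most $\sqrt{3nK}\leq K/2$. By Lemma \ref{lem:hash}(ii) and Proposition \ref{prop:basic}(i), a multiple of this realization with $L^2$ norm at least $cM^{-2}$ lies in the convex hull of the symmetric set $\mathcal{A}_D$.
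\end{proof}

We next show that the rates in Theorem \ref{thm:main} cannot be improved at any depth. Let $\Gamma_j:=2^{-j}\Z^s\cap\Omega$, and let $I_j$ be piecewise multilinear interpolation on $\Gamma_j$. For $j\geq1$ and $z\in\Delta_j:=\Gamma_j\setminus\Gamma_{j-1}$, let $B_z\geq0$ be the nodal basis function of level $j$ at $z$, and put $c_z(f):=f(z)-I_{j-1}f(z)$. Then
\begin{equation}\label{eq:hierarchical}
I_jf-I_{j-1}f=\sum_{z\in\Delta_j}c_z(f)B_z.
\end{equation}
Let $\mathcal{C}$ be the set of convex $1$-Lipschitz functions $\phi$ on $\Omega$ with $\phi(0)=0$. For such $\phi$, Jensen's inequality gives $I_j\phi\geq\phi$ and $c_z(\phi)\leq0$. We define $U_0$ to be the set of all $f\in C(\Omega)$ for which there is $\phi\in\mathcal{C}$ with
\begin{equation}\label{eq:U0}
|f|\leq1\ \mbox{ on }\Gamma_0,\qquad|c_z(f)|\leq-c_z(\phi)\ \mbox{ for all }z\in\Delta_j,\ j\geq1.
\end{equation}

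\begin{theorem}\label{thm:sharp}
The set $U_0$ is the unit ball of a function space $X_0$ over $\Omega$ that is a Banach lattice. For every $D$, the set $\mathcal{A}_D$ is bounded in $X_0$. Moreover, $H(U_0,\varepsilon)\leq C\varepsilon^{-s/2}$ for $0<\varepsilon\leq1$, and if $s\geq5$, then $\mathcal{R}_m(U_0)\leq Cm^{-2/s}$. The constant $C$ depends only on $s$.
\end{theorem}
\begin{proof}
If $f$ and $\phi$ satisfy \eqref{eq:U0}, then summing \eqref{eq:hierarchical} gives
\begin{equation}\label{eq:tail}
|I_{j'}f-I_jf|\leq I_j\phi-I_{j'}\phi\leq I_j\phi-\phi\quad(j'\geq j),\qquad|f-I_jf|\leq I_j\phi-\phi.
\end{equation}
The same estimate shows that any coefficients obeying the bounds in \eqref{eq:U0} define a uniformly convergent series, and hence an element of $U_0$. Since $\mathcal{C}$ is convex and compact, $U_0$ is an absolutely convex, closed and bounded subset of $C(\Omega)$. Its span $X_0$ is thus a Banach space with unit ball $U_0$. It is a Banach lattice for the coordinatewise order on the coefficients.

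Let $f\in\mathcal{A}_D$. We write each neuron as a difference $p-q$ of convex functions and record a common Lipschitz bound for $p$ and $q$. In the first layer these bounds form a vector of Euclidean norm at most one. The identity $\sigma(p-q)=\max\{p,q\}-q$ shows that the activation preserves them. An affine layer multiplies the vector of bounds by the entrywise absolute value of $\mathbf{W}_j$, which has norm at most one. Hence $f=p-q$ with $p$ and $q$ convex and $1$-Lipschitz, and $|c_z(f)|\leq-c_z(p+q)$. Since $|f|\leq\sqrt s+\sqrt D$ on $\Omega$, we get $\|f\|_{X_0}\leq\sqrt s+\sqrt D$.

For a convex $1$-Lipschitz function on $[0,1]$, the second derivative has mass at most $2$, so linear interpolation with mesh $h$ has $L^1$ error at most $h^2/4$. Interpolation in one variable preserves convexity and the Lipschitz bound in each other variable. By interpolating in one variable at a time, we obtain for $\phi\in\mathcal{C}$ that
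\begin{equation}\label{eq:L1}
\int_\Omega(I_j\phi-\phi)\leq C4^{-j},\qquad\sum_{z\in\Delta_j}|c_z(\phi)|\leq C2^{j(s-2)}.
\end{equation}
The second bound follows from the first by \eqref{eq:hierarchical} and $\int_\Omega B_z\geq2^{-(j+1)s}$.

We now bound the entropy. Set $I_{-1}:=0$. For $f\in U_0$, the function $I_jf-I_{j-1}f$ lies in a space of dimension at most $C2^{js}$ and has $L^1$ norm at most $C4^{-j}$. For $j\leq J$, it can thus be approximated within $C4^{-J}2^{j-J}$ from a set whose cardinality has logarithm at most $C2^{js}(J-j+1)$. Summing over $j\leq J$ and using \eqref{eq:tail} and \eqref{eq:L1} for the remainder, we obtain $H(U_0,C4^{-J})\leq C2^{Js}$.

Finally, let $s\geq5$, and choose $J\geq0$ with $m\leq2^{Js}\leq2^sm$. For the random points $x^{(i)}$ and signs $\epsilon_i$, define
\begin{gather*}
Z_z:=\frac1m\sum_i\epsilon_iB_z(x^{(i)}),\qquad T_j(\phi):=-\sum_{z\in\Delta_j}c_z(\phi)|Z_z|,\\
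T(\phi):=\frac1m\sum_i(I_J\phi-\phi)(x^{(i)}).
\end{gather*}
By \eqref{eq:hierarchical}, \eqref{eq:U0} and \eqref{eq:tail},
$$
\mathcal{R}_m(U_0)\leq Cm^{-1/2}+\sum_{j=1}^J\E\sup_{\mathcal{C}}T_j+\E\sup_{\mathcal{C}}T.
$$
Both $T_j$ and $T$ are linear functionals on $C(\Omega)$, and changing one pair $(x^{(i)},\epsilon_i)$ changes them by at most $4/m$ in norm. Since $\E|Z_z|\leq(2^{js}m)^{-1/2}$ for $z\in\Delta_j$, we have $\E\|T_j\|\leq C2^{js/2}m^{-1/2}$. By \eqref{eq:L1}, we also have $\sup_{\mathcal{C}}\E T_j\leq C2^{j(s/2-2)}m^{-1/2}$. Lemma \ref{lem:chaining} of Appendix A gives
$$
\E\sup_{\mathcal{C}}T_j\leq C2^{j(s/2-2)}m^{-1/2},
$$
and the sum over $j\leq J$ is at most $Cm^{-2/s}$. Since $\|T\|\leq2$ and $\sup_{\mathcal{C}}\E T\leq C4^{-J}$, the same lemma with $j=J$ gives $\E\sup_{\mathcal{C}}T\leq Cm^{-2/s}$.
\end{proof}

\section{Hypothesis Spaces of a Fixed Architecture}\label{sec:fixed}

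Theorem \ref{thm:main} lets the first hidden layer grow. In this section the architecture is fixed, as it is in \cite{WXY}, and constants may depend on it. We first show that Proposition \ref{prop:shallow} lists all cases in which the ReLU space $\BN$ has the Gordon--Lewis property.

We use the Fourier transform $\hat G(\eta):=\int G(y)e^{-i\eta y}dy$. The norm of a complex function or functional means the sum of the norms of its real and imaginary parts, and functionals are extended complex linearly. With this convention \eqref{eq:domination} remains valid for complex $\Lambda$, and \eqref{eq:minkowski} remains valid up to a factor $2$.

\begin{theorem}\label{thm:dichotomy}
The space $\BN$ has the Gordon--Lewis property if and only if $D=2$ or $\min\{s,m_1\}=1$.
\end{theorem}
\begin{proof}
Sufficiency follows from Proposition \ref{prop:shallow}. Suppose that $D\geq3$ and $s,m_1\geq2$. We construct functionals $\lambda_k$ and functions $g_k$ that violate Lemma \ref{lem:GL}(i).

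\emph{The functionals.} Let $\chi\in C_c^\infty(\R)$ satisfy $\chi(0)=1$ and $|\chi|\leq1$. For $k\in\N$ put
$$
\lambda_k(f):=-\lim_{R\to\infty}\int_\R f(y,k,0,\dots,0)\,\big(e^{-iy}\chi(y/R)\big)''\,dy.
$$
Consider a network $f$ with $\|\theta\|_2\leq1$ and $n_0$ hidden neurons. Its activation patterns partition the $(x_1,x_2)$-plane into at most $2^{n_0}$ convex sets $A$, each given by $n_0$ affine inequalities. On $A$, the network agrees with an affine function whose slope $a_A$ in $x_1$ satisfies $|a_A|\leq1$. The integers $k$ for which $A$ meets the line $x_2=k$ form an interval. For these $k$, the left endpoint $l_A(k)$ of the intersection is either always infinite or a maximum of at most $n_0$ affine functions of $k$. The same holds for the right endpoint $r_A(k)$ with a minimum. The second derivative of $f$ along this line is the measure
$$
\sum_Aa_A(\delta_{l_A(k)}-\delta_{r_A(k)}),
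$$
in which empty intersections and infinite endpoints are omitted. Thus the integrals defining $\lambda_k(f)$ are bounded by $2^{n_0+1}$ and converge. Moreover, $k\mapsto\lambda_k(f)$ is a sum of at most $2^{n_0+1}n_0$ sequences $ae^{i\alpha k}1_I(k)$, where $|a|\leq1$, $\alpha\in\R$ and $I$ is an interval.

By Proposition \ref{prop:basic}(i), Fubini's theorem and dominated convergence, $\lambda_k$ is defined on $\BN$ and $\lambda_k(f_\mu)=\int\lambda_k(\mathcal{K}(\cdot,\theta))\,d\mu(\theta)$. Hence every finitely supported complex sequence $(p_k)$ satisfies
\begin{equation}\label{eq:partial}
\Big\|\sum_kp_k\lambda_k\Big\|_{\BN^*}\leq C\sup_{I,\alpha}\Big|\sum_{k\in I}p_ke^{i\alpha k}\Big|.
\end{equation}

\emph{The functions.} Choose Schwartz functions $G$ and $w$ such that $\hat G$ is supported in $[\frac12,2]$, $\hat w$ is supported in $(-\frac12,\frac12)$, and $\hat G(1)=\hat w(0)=1$. For $\alpha\in\R$ let
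$$
f_\alpha(x):=\int_\R G\big(x_1+\alpha x_2-t\sigma(1-x_2)\big)w(t)\,dt.
$$
For affine $\ell,\ell'$ and $t\geq0$ we have $\sigma(\ell-t\sigma(\ell'))=\sigma(\sigma(\ell)-t\sigma(\ell'))$. Proposition \ref{prop:basic}(ii) therefore gives
$$
\|\sigma(\ell-t\sigma(\ell'))\|_{\BN}\leq C(|\ell|+|t||\ell'|).
$$
The identity $\sigma(z)=z+\sigma(-z)$ extends this bound to $t<0$. Since $G(z)=\int G''(b)\sigma(z-b)\,db$, we conclude from \eqref{eq:minkowski} that $\|f_\alpha\|_{\BN}\leq C(1+|\alpha|)$. For $k\in\Z$ define
\begin{align*}
g_k(x)&:=\int_\R f_\alpha(x)w(\alpha)e^{-ik\alpha}\,d\alpha\\
&\phantom{:}=\frac1{2\pi}\int_{1/2}^2\hat G(\eta)\,\hat w\big(\eta\sigma(1-x_2)\big)\,\hat w(k-\eta x_2)\,e^{i\eta x_1}\,d\eta.
\end{align*}
If $k<0$, then $g_k=0$: the first factor $\hat w$ vanishes when $x_2\leq0$, and the second vanishes when $x_2>0$. If $k\geq1$, then the restriction of $g_k$ to the line $x_2=k$ is a Schwartz function with Fourier transform $\hat G(\eta)\hat w(k-\eta k)$. Evaluating at $\eta=1$ gives $\lambda_k(g_k)=1$.

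Let $K_n(t):=\sum_{|k|<n}(1-|k|/n)e^{ikt}$ be the Fej\'er kernel. For $\vartheta\in\R$ we have
$$
F_\vartheta:=\sum_{k=0}^{n-1}\Big(1-\frac kn\Big)e^{ik\vartheta}g_k=\int_\R f_\alpha\,w(\alpha)K_n(\vartheta-\alpha)\,d\alpha.
$$
The kernel is nonnegative with integral $2\pi$ over each period, and $w$ decays rapidly. Hence $\|F_\vartheta\|_{\BN}\leq C$ uniformly in $n$ and $\vartheta$.

\emph{The contradiction.} Fix $J\geq4$, let $n:=2^{J+1}$, and let $\vartheta$ be uniform on $[0,2\pi]$. We form the operator $v$ of Lemma \ref{lem:GL} from the $2J$ functions $\mathrm{Re}\,g_{2^j}$, $\mathrm{Im}\,g_{2^j}$, and the operator $u$ from the functionals $\mathrm{Re}\,\lambda_{2^j}$, $-\mathrm{Im}\,\lambda_{2^j}$, $j\in\N_J$. The sum on the left side of Lemma \ref{lem:GL}(i) is then $\sum_j\mathrm{Re}\,\lambda_{2^j}(g_{2^j})=J$.

For $\lambda\in\BN^*$, the polynomial $\vartheta\mapsto\lambda(F_\vartheta)$ has no negative frequencies. Paley's inequality \eqref{eq:paley} gives $\|v\lambda\|_2\leq C\,\E|\lambda(F_\vartheta)|$, and so $\pi_1(v)\leq C$ by \eqref{eq:domination}. Next, let $(p_k)$ be the sequence of Lemma \ref{lem:fournier} in Appendix B, and put $\Lambda_\vartheta:=\sum_kp_ke^{ik\vartheta}\lambda_k$. By \eqref{eq:partial}, we have $\|\Lambda_\vartheta\|\leq C$. Paley's inequality gives $J^{-1/2}\|uf\|_2\leq C\,\E|\Lambda_\vartheta(f)|$, and so $\pi_1(u)\leq C\sqrt J$. If $\gl(\BN)$ were finite, Lemma \ref{lem:GL}(i) would imply $J\leq C\sqrt J$ for all $J\geq4$, which is impossible.
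\end{proof}

\begin{corollary}\label{cor:noradon}
If $D\geq3$ and $s,m_1\geq2$, then $\BN$ is not isomorphic to a Banach lattice and has no bi-Lipschitz embedding, linear or not, into an $L^1$ space. In particular, no Lipschitz map $T:\BN\to\mathcal{M}(\Theta)$ satisfies $f_{T(f)}=f$ for all $f$.
\end{corollary}
\begin{proof}
The linear statements follow from Theorem \ref{thm:dichotomy} and (G1)--(G3). Suppose that $\BN$ has a bi-Lipschitz embedding into an $L^1$ space $Y$. By the differentiation theorem of Heinrich and Mankiewicz \cite{HM}, its finite-dimensional subspaces embed linearly into the $L^1$ space $Y^{**}$ with uniformly bounded distortion. Then $\BN$ embeds linearly into an ultrapower of $Y^{**}$. This is again an $L^1$ space, a contradiction. A map $T$ as in the last assertion would be bi-Lipschitz, because $\mu\mapsto f_\mu$ is a contraction.
\end{proof}

For the rest of this section, let $\sigma(z):=1/(1+e^{-z})$ and $\rho(\theta):=(1+\|\theta\|_2)^{-a}$ with $a>D$. This choice meets the requirement $\mathcal{K}(x,\cdot)\in C_0(\Theta)$ of \cite{WXY}, and \eqref{eq:minkowski} still holds. The space $\BN$ is again small. Indeed, the contraction principle, applied layer by layer, bounds the complexity of the networks with $\|\theta\|_2\leq R$ by $CR^Dm^{-1/2}$ for $R\geq1$. Summing over dyadic $R$ gives $\mathcal{R}(U_{\BN};\mathcal{X})\leq Cm^{-1/2}$ for any $m$ points of $\Omega$. In the next theorem, the curvature of the sigmoid takes the place of a growing width.

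\begin{theorem}\label{thm:sigmoid}
Let $\sigma$ and $\rho$ be as just described, and suppose that $D\geq3$ and $m_1\geq2s$. Let $X$ be a function space over $\Omega$ with the Gordon--Lewis property in which $U_{\BN}$ is a bounded set. Then there is $c>0$ such that, for infinitely many $m$, some set $\mathcal{X}$ of $m$ points of $\Omega$ satisfies
$$
\mathcal{R}(U_X;\mathcal{X})\geq c\,m^{-(4a+4)/s}.
$$
\end{theorem}
\begin{proof}
Put $y_i:=\sigma(x_i)$ and $\gamma(y):=2y/(1+y)$, so that $\gamma(y_i)=\sigma(x_i+\log2)$. The first hidden layer can thus compute $\Phi(x):=(y_i,\gamma(y_i))_{i\in\N_s}\in[0,1]^{2s}$. On $[0,1]$ we have $|\gamma'|\leq2$ and $\gamma''\leq-1/2$. Let $r:=2a+2$.

We first show that
\begin{equation}\label{eq:exp}
\|e^{i\zeta\cdot\Phi}\|_{\BN}\leq C(1+\|\zeta\|_2)^r,\quad\zeta\in\R^{2s},
\end{equation}
by means of the one-dimensional ridgelet formula \cite{Candes}. Let $\tau$ be the composition of $D-2$ copies of $\sigma$. Then $\tau'$ is a positive Schwartz function. Choose $\omega\in C_c^\infty((0,\infty))$, supported where $\widehat{\tau'}\neq0$, with $\int\omega(\eta)\eta^{-1}d\eta=1$. Let $\chi_0\in C_c^\infty(\R)$ equal $1$ on $[-\sqrt{2s},\sqrt{2s}]$. Write $\zeta=R\zeta_0$ with $R\geq0$ and $\|\zeta_0\|_2=1$, and set $G(z):=e^{iRz}\chi_0(z)$ and
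$$
W(t,b):=\frac1{2\pi}\int\frac{i\eta\,\omega(\eta)}{\widehat{\tau'}(\eta)}\,\hat G(t\eta)e^{i\eta b}\,d\eta.
$$
Integration by parts in $b$ and Fourier inversion give
$$
\iint W(t,b)\tau(tz-b)\,db\,dt=\frac1{2\pi}\iint\omega(\eta)\hat G(t\eta)e^{i\eta tz}\,d\eta\,dt=G(z).
$$
With $q:=\lfloor a\rfloor+2$, integration by parts in $\eta$ gives
$$
(1+|b|)^q|W(t,b)|\leq C(1+|t|)^q\sum_{l=0}^q\int_{\mathrm{supp}\,\omega}|\hat\chi_0^{(l)}(t\eta-R)|\,d\eta.
$$
Hence $\iint(1+|t|+|b|)^a|W(t,b)|\,db\,dt\leq C(1+R)^{q+a}$. The function $\tau(t\zeta_0\cdot\Phi-b)$ is a network whose norm in $\BN$ is at most $C(1+|t|+|b|)^a$. Substituting $z:=\zeta_0\cdot\Phi(x)$ and using \eqref{eq:minkowski} proves \eqref{eq:exp}.

Next, let $M$ be a positive multiple of $6$ and $N:=M^2$. Let $\chi$ be smooth, supported in $[-1,1]$, and equal to $1$ on $[-\frac12,\frac12]$. For $k,p\in\Z^s$ and $\vartheta,\vartheta'\in[0,2\pi]^s$ define
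$$
g_{k,p}(x):=\prod_{j\in\N_s}\chi(Ny_j-Mk_j)\,\chi(N\gamma(y_j)-p_j),\qquad F_{\vartheta,\vartheta'}:=\sum_{k,p}e^{i(k\cdot\vartheta+p\cdot\vartheta')}g_{k,p}.
$$
The function $g_{k,p}$ vanishes unless every pair $(k_j,p_j)$ belongs to the finite set
$$
\Sigma:=\{(n,l)\in\Z^2:0\leq n\leq M,\ |l-N\gamma(n/M)|\leq3\}.
$$
For $Q\in\{1,M\}$ and real $t$, Poisson summation gives
$$
\sum_{n\in\Z}e^{int}\chi(z-Qn)=\frac1Q\sum_{l\in\Z}\hat\chi(\eta_l)e^{i\eta_lz},\qquad\eta_l:=\frac{t+2\pi l}Q,
$$
and $Q^{-1}\sum_l|\hat\chi(\eta_l)|(1+|\eta_l|)^r$ is bounded uniformly in $Q$ and $t$. We apply this to the $2s$ factors of $F_{\vartheta,\vartheta'}$. Together with \eqref{eq:exp}, it yields $\|F_{\vartheta,\vartheta'}\|_X\leq CN^r$. In particular, the coefficients $g_{k,p}$ belong to $X$.

We claim that each point $(S,P)\in\Z^2$ is the sum of at most $70$ ordered pairs from $\Sigma$. The first member $(n,l)$ of such a pair satisfies $|h(n)-P|\leq6$, where
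$$
h(n):=N\gamma(n/M)+N\gamma((S-n)/M).
$$
On the interval where $0\leq n,S-n\leq M$, the function $h$ is symmetric about $S/2$ and satisfies $h''\leq-1$. Thus $h(n)-h(n')\geq(n'-n)^2/2$ for $S/2\leq n\leq n'$. This leaves at most five values of $n$ on each side of $S/2$, and at most seven values of $l$ for each $n$, which proves the claim. By Parseval's identity and the Cauchy--Schwarz inequality, as in \cite{Rudin}, every trigonometric polynomial with frequencies in $\Sigma^s$ satisfies the hypothesis of \eqref{eq:holder} with $B=70^s$. We apply this to $\lambda(F_{\vartheta,\vartheta'})$ for $\lambda\in X^*$. By \eqref{eq:domination}, the operator $\lambda\mapsto(\lambda(g_{k,p}))_{k,p}$ has $1$-summing norm at most $CN^r$.

Finally, let $\mathcal{X}$ consist of the $m=(M/6+1)^s$ points $x^{(k)}:=(\sigma^{-1}(k_j/M))_j$ with $M/2\leq k_j\leq2M/3$. They lie in $[0,\log2]^s$. If $p(k)_j$ is an integer nearest to $N\gamma(k_j/M)$, then $g_{k,p(k)}(x^{(k)})=1$. Lemma \ref{lem:GL}(i) gives $\mathcal{R}(U_X;\mathcal{X})\geq cN^{-r}\geq cm^{-2r/s}$.
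\end{proof}

\section{Concluding Remarks}\label{sec:conclusion}

The norm of $\BN$ is a quotient norm, and one might have expected to replace it by a formula, as was done for shallow networks. Our results show that this cannot be done within the class of spaces with the Gordon--Lewis property. Enlarging the space to obtain such a formula for all widths costs the dimension-independent rate. The conclusion is not tied to one construction, since Theorem \ref{thm:main} refers only to finite networks. It applies, for example, to every function space with the Gordon--Lewis property into which a ReLU space of \cite{EW1} or \cite{NN} with at least two hidden layers embeds continuously.

The results have limits. They concern the size of spaces that contain the networks, and they do not say that a particular regularized estimator fails on a particular target. They do not exclude descriptions that involve an infimum over representations or extensions. We do not claim that the exponents in Corollary \ref{cor:minimax}, Proposition \ref{prop:frames} and Theorem \ref{thm:sigmoid} are optimal, and the sigmoid with the Gaussian weight is not covered.

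The contributions are the following.
\begin{description}
\item[1. A Sharp Curse of Dimensionality.] For $s\geq5$ and at least two hidden layers, the best Rademacher rate among spaces with the Gordon--Lewis property that contain $\mathcal{A}_D$ as a bounded set is exactly $m^{-2/s}$. For one hidden layer it is $m^{-1/2}$.
\item[2. A Classification of Architectures.] The ReLU space $\BN$ is isomorphic to an $L^1$ space when $D=2$ or $\min\{s,m_1\}=1$. Otherwise it lacks the Gordon--Lewis property, and representing measures cannot be chosen in a Lipschitz way.
\item[3. A Smooth Activation.] For the sigmoid with a polynomially decaying weight, a single architecture with two hidden layers already forces the curse of dimensionality.
\end{description}

\appendix
\section{A Chaining Inequality for Convex Functions}

In this appendix we prove the estimate used in Theorem \ref{thm:sharp}. Recall that $\mathcal{C}$ is the set of convex $1$-Lipschitz functions on $\Omega$ that vanish at the origin. Bronshtein's theorem \cite{Bronshtein} states that, for $0<\varepsilon\leq1$, this set has an $\varepsilon$-net in $C(\Omega)$ whose cardinality has logarithm at most $C\varepsilon^{-s/2}$.

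\begin{lemma}\label{lem:chaining}
Let $s\geq5$. Let $T$ be a bounded linear functional on $C(\Omega)$ that is a measurable function of $m$ independent random variables. Suppose that changing one variable changes $T$ by at most $4/m$ in norm. Then, for every integer $j\geq0$,
$$
\E\sup_{\phi\in\mathcal{C}}T(\phi)\leq\sup_{\phi\in\mathcal{C}}\E T(\phi)+C2^{j(s/2-2)}m^{-1/2}+2\cdot4^{-j}\,\E\|T\|,
$$
where $C$ depends only on $s$.
\end{lemma}
\begin{proof}
Let $\bar T:=T-\E T$. The bounded differences inequality gives $\E\exp(t\bar T(f))\leq\exp(2t^2\|f\|_\infty^2/m)$ for all $f\in C(\Omega)$ and $t\in\R$. For $\phi\in\mathcal{C}$, let $\phi_i$ be a nearest point in a $4^{-i}$-net supplied by Bronshtein's theorem, and put $\phi_{-1}:=0$. The differences $\phi_i-\phi_{i-1}$ have norm at most $C4^{-i}$ and take at most $\exp(C2^{is})$ values. The maximal inequality for subgaussian variables yields
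$$
\E\sup_{\phi\in\mathcal{C}}\bar T(\phi_i-\phi_{i-1})\leq C2^{i(s/2-2)}m^{-1/2}.
$$
We sum this geometric series over $0\leq i\leq j$ and use $|\bar T(\phi-\phi_j)|\leq4^{-j}(\|T\|+\E\|T\|)$.
\end{proof}

\section{Two Facts on Trigonometric Polynomials}

\noindent{\bf Paley's Inequality.} There is an absolute constant $C$ such that every polynomial $\sum_{k\geq0}a_ke^{ik\vartheta}$ satisfies \cite{Paley}
\begin{equation}\label{eq:paley}
\Big(\sum_{j\geq1}|a_{2^j}|^2\Big)^{1/2}\leq\frac C{2\pi}\int_0^{2\pi}\Big|\sum_{k\geq0}a_ke^{ik\vartheta}\Big|\,d\vartheta.
\end{equation}

\noindent{\bf Fournier's Polynomials.} The next lemma rests on the variant of the Rudin--Shapiro recursion used in \cite{Fournier}. We include the proof.

\begin{lemma}\label{lem:fournier}
For each $J\geq4$ there is a finitely supported real sequence $(p_k)_{k\geq1}$ such that $p_{2^j}=J^{-1/2}$ for $j\in\N_J$, and $|\sum_{k\in I}p_kz^k|\leq10$ for all intervals $I$ and all $|z|=1$.
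\end{lemma}
\begin{proof}
Let $t:=J^{-1/2}$, $P_0:=0$, $Q_0:=1$, and
$$
P_j:=P_{j-1}+tz^{2^j}Q_{j-1},\qquad Q_j:=Q_{j-1}-tz^{-2^j}P_{j-1},\qquad j\in\N_J.
$$
By induction, the frequencies of $P_j$ lie in $[1,2^j]$ and those of $Q_j$ lie in $(-2^j,0]$. The new terms of $P_j$ lie to the right of the old ones, and the new terms of $Q_j$ lie to the left. Thus each $Q_j$ has constant term $1$, and the coefficient of $z^{2^j}$ in $P_J$ is $t$. On the unit circle, $|P_j|^2+|Q_j|^2=(1+t^2)^j\leq e$.

Let $b_j$ be the largest modulus on the unit circle of an initial segment of $P_j$ or a final segment of $Q_j$. An initial segment of $P_j$ is either an initial segment of $P_{j-1}$, or the sum of $P_{j-1}$ and $tz^{2^j}$ times an initial segment of $Q_{j-1}$. The latter segment is $Q_{j-1}$ minus a final segment. The same reasoning applies to final segments of $Q_j$, and so
$$
b_j\leq\max\{b_{j-1},\ \sqrt e+t(\sqrt e+b_{j-1})\}.
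$$
Since $t\leq1/2$, induction gives $b_j\leq3\sqrt e$. A sum over an interval is a difference of two initial segments, and $6\sqrt e<10$. The coefficients of $P_J$ therefore have the required properties.
\end{proof}

\end{document}
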